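# A Short Proof that Deep Feedback Control Approximates Gauss-Newton Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A central question about learning in the brain is whether local synaptic plasticity can implement a known optimization method. Meulemans et al. showed that Deep Feedback Control (DFC) can: under two conditions, its steady-state weight updates align with Gauss-Newton updates. However, their proof goes through a layerwise linearization and the explicit computation of two pseudoinverses. Here, we give a proof that computes no pseudoinverse, never solves for the control signal, and needs no auxiliary lemma. To first order, one condition puts the update in the row space of the weight Jacobian, and the other makes it solve the linearized output equation up to scale. These two properties characterize the Gauss-Newton update. Under the original hypotheses, the proof also gives the existence of the steady state and an error bound.

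## 1 Introduction

Backpropagation [1] solves the credit assignment problem with a feedback pathway that mirrors the forward weights, which is hard to reconcile with cortical circuits [2]. One family of alternatives inverts the forward pathway, either with learned inverses, as in target propagation [3], or with a feedback loop, as in dynamic inversion [4]. Inversion connects these methods to Gauss-Newton (GN) optimization [4, 5, 6].

Meulemans et al. [7] obtained such a connection for the weights of a whole nonlinear network. In their method, Deep Feedback Control (DFC), a controller steers the output to a target and each synapse learns from the resulting change in activity. Their main theorem [7, Theorem 2] says that the steady-state updates align with GN updates for a minibatch size of 1. The proof derives closed forms for both updates and compares them. It uses the four Moore-Penrose conditions, Kronecker products, a reverse-order law for pseudoinverses and a singular value decomposition.

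Later studies extended DFC to strong feedback [8] and to general equilibrium systems [9], and related it to predictive coding [10]. They address different questions, and we know of no other proof of the GN theorem. Closest to our argument is the observation in [8] that suitable feedback weights keep the updates in the row space of the weight Jacobian.

Here, we combine that observation with one evaluation of the weight Jacobian to prove the full theorem (App. A.1). Instead of computing the two updates, we check that the DFC update has the properties that determine the GN update. The only tools are the chain rule, Taylor's theorem, the implicit function theorem and the fact that $A^\dagger A$ fixes the row space of a matrix $A$. The same argument then gives the minimum norm theorem of [7] and an exact criterion for alignment. Neither addition is needed for the main proof.

## 2 The Deep Feedback Control model

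We first recall the parts of the model of [7] that enter the theorem.

### 2.1 Network and controller dynamics

A network with fixed input $\mathbf r_0$ and layer sizes $n_1,\dots,n_L$ evolves as

$$\tau_v \frac{\mathrm d}{\mathrm dt}\mathbf v_i=-\mathbf v_i+W_i\mathbf r_{i-1}+Q_i\mathbf u,\qquad \mathbf r_i=\phi(\mathbf v_i),\qquad 1\le i\le L. \tag{1}$$

The $W_i$ are forward weights, the $Q_i$ are feedback weights, and $\mathbf u\in\mathbb R^{n_L}$ is the control signal. The nonlinearity $\phi$ is smooth ($C^2$ suffices) and may differ between layers. For $\mathbf u=0$, the equilibrium is the ordinary feedforward pass, whose activations we write as $\mathbf r_i^-$.

For a loss $\mathcal L$ and a target stepsize $\lambda>0$, the output target is

$$\mathbf r_L^*\triangleq\mathbf r_L^-+\boldsymbol\delta_L,\qquad \boldsymbol\delta_L\triangleq-\lambda\nabla\mathcal L(\mathbf r_L^-). \tag{2}$$

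The $L^2$ loss $\|\mathbf y-\mathbf r_L\|_2^2$ gives $\boldsymbol\delta_L=2\lambda\mathbf e_L$, with $\mathbf e_L\triangleq\mathbf y-\mathbf r_L^-$. The control error $\mathbf e\triangleq\mathbf r_L^*-\mathbf r_L$ drives a proportional-integral controller with gain $k_p\ge0$ and leakage $\alpha\ge0$:

$$\mathbf u=\mathbf u^{\rm int}+k_p\mathbf e,\qquad \tau_u\frac{\mathrm d}{\mathrm dt}\mathbf u^{\rm int}=\mathbf e-\alpha\mathbf u^{\rm int}. \tag{3}$$

### 2.2 Steady-state weight updates

The weights are held fixed in (1) and (3). At a steady state (ss), the update with stepsize $\eta>0$ is

$$\Delta W_{i,\rm ss}=\eta\,(\mathbf v_{i,\rm ss}-W_i\mathbf r_{i-1,\rm ss})\,\mathbf r_{i-1,\rm ss}^T. \tag{4}$$

We write $\Delta W_{\rm ss}$ for the tuple of all $L$ updates. Tuples of matrices carry the inner product $\sum_i\operatorname{tr}(X_i^TY_i)$, which is the Euclidean inner product on the weights.

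## 3 Learning theory

To relate (4) to optimization, we need two Jacobians of the feedforward output, both evaluated without feedback. Let $J_i$ be its derivative with respect to an input added to $\mathbf v_i$, and let $J_\theta$ be its derivative with respect to all forward weights. Put $J\triangleq[J_1\cdots J_L]$ and $Q\triangleq[Q_1^T\cdots Q_L^T]^T$.

All $\mathcal O$-terms refer to the joint limit $\lambda,\alpha\to0$. Their constants may depend on the network, the loss and the training sample, but not on $\lambda$, $\alpha$, $k_p$ or $\eta$.

### 3.1 DFC takes Gauss-Newton steps to first order

**Gauss-Newton optimization** with a minibatch size of 1 prescribes the update

$$\Delta W^{\rm GN}\triangleq J_\theta^\dagger\mathbf e_L, \tag{5}$$

with $\dagger$ the Moore-Penrose pseudoinverse [11]. Recall that $J_\theta^\dagger J_\theta$ is the orthogonal projection onto the row space $\operatorname{Row}(J_\theta)=\operatorname{Col}(J_\theta^T)$.

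The theorem has two conditions. As in the original proof, both refer to the feedforward state.

**Condition 1.** $\|\mathbf r_0^-\|_2=\dots=\|\mathbf r_{L-1}^-\|_2\triangleq\rho$.

**Condition 2.** $\operatorname{Col}(Q)=\operatorname{Row}(J)$.

**Theorem 1** ([7, Theorem 2], with an error bound). *Suppose that Conditions 1 and 2 hold, $J$ has full rank and $\mathcal L$ is the $L^2$ loss. There is an $\varepsilon>0$ such that, for all sufficiently small $\lambda$ and $\alpha$, exactly one steady state of (1) and (3) has $\|\mathbf u\|_2<\varepsilon$. Its weight update satisfies*

$$\frac{\Delta W_{\rm ss}}{2\eta\lambda}=\rho^2\,\Delta W^{\rm GN}+\mathcal O(\lambda+\alpha). \tag{6}$$

*In particular, whenever $\Delta W^{\rm GN}\neq0$, the angle between the two updates is $\mathcal O(\lambda+\alpha)$, and the stepsize $\eta=1/(2\lambda\rho^2)$ gives $\Delta W_{\rm ss}\to\Delta W^{\rm GN}$.*

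Each condition supplies one property of the GN update (full proof in App. A.1). By Condition 2, the feedback $Q\mathbf u$ is what backpropagation would deliver for some output error. To first order, the update therefore lies in $\operatorname{Row}(J_\theta)$. By Condition 1, the update moves the output in the same direction as the feedback did, namely towards the target. A vector in $\operatorname{Row}(J_\theta)$ is determined by its first-order effect on the output, so nothing remains to be computed.

The steady state in Theorem 1 is the one studied in [7], whose expansions are taken around the feedforward state. The conclusion can fail at distant steady states, even stable ones (App. A.4).

### 3.2 The same argument gives weighted minimum norm updates

We now drop Condition 1 and allow any differentiable loss. Write $\rho_i\triangleq\|\mathbf r_{i-1}^-\|_2$, and let $F(W)$ be the feedforward output as a function of the weights.

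**Theorem 2** (cf. [7, Theorem 3]). *Suppose that Condition 2 holds, $J$ has full rank and all $\rho_i>0$. For small $\lambda$, the problem*

$$\min_Y\ \sum_{i=1}^L\rho_i^2\|Y_i\|_F^2\qquad\text{s.t.}\quad F(W+Y)=\mathbf r_L^* \tag{7}$$

*has a minimizer. For every minimizer $Y$, the steady state near $\mathbf u=0$ satisfies*

$$\Delta W_{i,\rm ss}/\eta=\rho_i^2\,Y_i+\mathcal O(\lambda^2+\alpha\lambda).$$

The proof in [7] also uses full rank and nonzero layer norms, and it solves (7) with the constraint linearized. Theorem 2 concerns the minimizers of the nonlinear problem itself (proof in App. A.2).

### 3.3 Condition 2 is necessary, and Condition 1 can be weakened

The argument also shows exactly when DFC and GN agree (proof in App. A.3).

**Proposition 3.** *Suppose that $JQ$ is invertible, all $\rho_i>0$ and $\mathcal L$ is the $L^2$ loss, and consider the steady state near $\mathbf u=0$. The angle between $\Delta W_{\rm ss}$ and $\Delta W^{\rm GN}$ tends to zero for every $\mathbf e_L\ne0$ if and only if Condition 2 holds and*

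$$\sum_{i=1}^L\rho_i^2J_iJ_i^T=c\,JJ^T\quad\text{for some }c>0. \tag{8}$$

Condition 1 gives (8) with $c=\rho^2$. For a single output neuron, both sides of (8) are positive scalars, so the layer norms need not be equal.

## 4 Discussion

We showed that the link between DFC and GN follows from where the update lies and how it moves the output. This explains why only the column space of $Q$ matters. The controller fixes the change in output, so the feedback weights only have to keep the update in the right subspace.

**Limitations.** Like the original theorem, Theorem 1 concerns the steady-state rule (4), weak feedback and a single training sample. It does not assert that the dynamics converge to the steady state. Stability is a separate question, treated in [7, Section 4].

---

# Supplementary Material

## A Proofs and extra information for Section 3

### A.1 DFC takes Gauss-Newton steps to first order

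*Proof of Theorem 1.* We first locate the steady state and then identify its update.

**Step 1: the steady state.** For a constant control $\mathbf u$, the equilibrium of (1) is the forward pass with $Q_i\mathbf u$ added to each $\mathbf v_i$. Call its activations $\mathbf r_i(\mathbf u)$. The controller (3) is at rest exactly when $\mathbf e=\tilde\alpha\mathbf u$, where $\tilde\alpha\triangleq\alpha/(1+\alpha k_p)\le\alpha$. Steady states thus correspond to the solutions of

$$\mathbf r_L(\mathbf u)-\mathbf r_L^-+\tilde\alpha\mathbf u=\boldsymbol\delta_L. \tag{9}$$

At the solution $(\mathbf u,\lambda,\tilde\alpha)=0$, the derivative in $\mathbf u$ is the square matrix $JQ$. It is invertible, since Condition 2 and full rank give $\operatorname{Col}(JQ)=\operatorname{Col}(JJ^T)=\mathbb R^{n_L}$. By the implicit function theorem, for small $(\lambda,\tilde\alpha)$ there is a unique solution $\mathbf u$ in a fixed ball around $0$, and it is $C^1$ in $(\lambda,\tilde\alpha)$. It vanishes whenever $\lambda=0$, so $\mathbf u=\mathcal O(\lambda)$.

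The update (4) equals $\eta\,Q_i\mathbf u\,\mathbf r_{i-1}(\mathbf u)^T$. Taylor expansion of (9) and of this update gives

$$JQ\mathbf u=\boldsymbol\delta_L+\mathcal O(\lambda^2+\alpha\lambda),\qquad \Delta W_{\rm ss}/\eta=X+\mathcal O(\lambda^2),\qquad X_i\triangleq Q_i\mathbf u\,(\mathbf r_{i-1}^-)^T. \tag{10}$$

**Step 2: the update.** Changing $W_i$ alone by $Y_i$ adds $Y_i\mathbf r_{i-1}^-$ to $\mathbf v_i$. The chain rule and transposition therefore give

$$J_\theta Y=\sum_iJ_iY_i\mathbf r_{i-1}^-,\qquad (J_\theta^T\mathbf z)_i=J_i^T\mathbf z\,(\mathbf r_{i-1}^-)^T. \tag{11}$$

By Condition 2, $Q\mathbf u=J^T\mathbf z$ for some $\mathbf z$, so $X=J_\theta^T\mathbf z$ lies in $\operatorname{Row}(J_\theta)$. By Condition 1, $J_\theta X=\sum_iJ_iQ_i\mathbf u\,\|\mathbf r_{i-1}^-\|_2^2=\rho^2JQ\mathbf u$. Hence

$$X=J_\theta^\dagger J_\theta X=\rho^2J_\theta^\dagger JQ\mathbf u=2\lambda\rho^2J_\theta^\dagger\mathbf e_L+\mathcal O(\lambda^2+\alpha\lambda).$$

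Together with (10), this proves (6). If $\Delta W^{\rm GN}\ne0$, then $J_\theta\ne0$ and so $\rho>0$, which gives the remaining claims. $\square$

Step 1 uses the hypotheses only to make $JQ$ invertible, and (11) uses none of them. We reuse both below.

### A.2 Weighted minimum norm updates

*Proof of Theorem 2.* Equation (10) and the identity $X=J_\theta^T\mathbf z$, with $Q\mathbf u=J^T\mathbf z$, need neither Condition 1 nor the $L^2$ loss. In particular,

$$JJ^T\mathbf z=\boldsymbol\delta_L+\mathcal O(\lambda^2+\alpha\lambda). \tag{12}$$

Since $J$ is onto and all $\rho_i>0$, (11) shows that $J_\theta$ is onto. The inverse function theorem, applied to $Y\mapsto F(W+Y)$ on $\operatorname{Row}(J_\theta)$, gives a feasible point of (7) of size $\mathcal O(\lambda)$. The feasible set is closed and the objective is a positive definite quadratic form. Minimizers therefore exist, and all of them are $\mathcal O(\lambda)$.

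At a minimizer $Y$, the derivative $DF(W+Y)=J_\theta+\mathcal O(\lambda)$ is onto for small $\lambda$. Hence there is a Lagrange multiplier $\boldsymbol\mu$ with $\rho_i^2Y_i=(DF(W+Y)^T\boldsymbol\mu)_i$ for all $i$. Injectivity of $J_\theta^T$ gives $\boldsymbol\mu=\mathcal O(\lambda)$, so

$$\rho_i^2Y_i=(J_\theta^T\boldsymbol\mu)_i+\mathcal O(\lambda^2). \tag{13}$$

Expanding the constraint and using (11) and (13), we find

$$\boldsymbol\delta_L=J_\theta Y+\mathcal O(\lambda^2)=JJ^T\boldsymbol\mu+\mathcal O(\lambda^2).$$

As $JJ^T$ is invertible, comparison with (12) gives $\mathbf z-\boldsymbol\mu=\mathcal O(\lambda^2+\alpha\lambda)$. The claim follows from $X=J_\theta^T\mathbf z$, (10) and (13). $\square$

### A.3 The exact criterion for alignment

*Proof of Proposition 3.* Invertibility of $JQ$ gives $J$ full row rank. By (11), $K\triangleq J_\theta J_\theta^T=\sum_i\rho_i^2J_iJ_i^T$, which is positive definite, so $J_\theta^\dagger=J_\theta^TK^{-1}$. Equations (10) and (11) give

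$$\frac{\Delta W_{i,\rm ss}}{2\eta\lambda}\to Q_i(JQ)^{-1}\mathbf e_L\,(\mathbf r_{i-1}^-)^T,\qquad \Delta W_i^{\rm GN}=J_i^TK^{-1}\mathbf e_L\,(\mathbf r_{i-1}^-)^T.$$

For $\mathbf e_L\ne0$, both tuples are nonzero. Since each $\mathbf r_{i-1}^-\neq0$, the angle tends to zero exactly when

$$Q(JQ)^{-1}\mathbf e_L=c(\mathbf e_L)\,J^TK^{-1}\mathbf e_L\quad\text{for some }c(\mathbf e_L)>0. \tag{14}$$

Suppose that (14) holds for all $\mathbf e_L\ne0$. Multiplying by $J$ shows that every nonzero vector is an eigenvector of $JJ^TK^{-1}$. This matrix is thus a multiple of the identity, so $c$ is constant and (8) holds. Now $Q(JQ)^{-1}=cJ^TK^{-1}$, and taking column spaces gives Condition 2.

Conversely, Condition 2 gives $Q=J^TM$ with $M$ square. The matrix $M$ is invertible because $JQ=JJ^TM$ is. With (8), we obtain $Q(JQ)^{-1}=J^T(JJ^T)^{-1}=cJ^TK^{-1}$, which is (14). $\square$

### A.4 Distant steady states need not align

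Take a single neuron with $\phi=\sin$, $r_0=1$, $W_1=0$, $Q_1=1$ and $y=1$. All hypotheses of Theorem 1 hold, and $\Delta W^{\rm GN}=1$. For $\alpha=0$ and $0<\lambda<1/2$, equation (9) reads $\sin u=2\lambda$. Its solution $u=\arcsin(2\lambda)-2\pi$ gives the update $\eta u<0$, which points against GN.

At this steady state, the Jacobian of the dynamics in $(v,u^{\rm int})$ has trace $-(1+k_p\cos u)/\tau_v<0$ and determinant $\cos u/(\tau_u\tau_v)>0$. The steady state is therefore stable, and it persists for small $\alpha>0$. The restriction to the steady state near $\mathbf u=0$ thus cannot be replaced by a stability assumption.

## B Related work

### B.1 Comparison to the original proof

The table lists the substantial steps of the proof in [7, App. A.1–A.2] and what takes their place.

| Step in [7] | Method in [7] | In App. A.1 |
|---|---|---|
| Lemma S1: closed form of the steady state | Recursion over layers, then a linear solve | One equation, (9), expanded but not solved |
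| Lemma S2: $Q(JQ+\alpha I)^{-1}\to J^\dagger$ | Orthogonal bases and the four Moore-Penrose conditions | Not needed, since $J^\dagger$ never appears |
| Lemma S4: $J_\theta^\dagger$ in terms of $J^\dagger$ | Kronecker products, a reverse-order law and a singular value decomposition | Not needed, since $X=J_\theta^\dagger J_\theta X$ |

Lemma S2 also shows that Condition 2 is necessary for its limit. The main theorem does not need this converse, and Proposition 3 gives its counterpart for the weight updates.

### B.2 Origin of the ingredients

The model, both conditions and the limiting statements of Theorems 1 and 2 are due to [7]. That paper also contains (11) in Kronecker form, the cancellation that produces $\rho^2$, and an informal reading of Condition 2 as keeping feedback out of the nullspace of $J$.

The row space observation in Step 2 appears, for Jacobians at the controlled steady state, where [8] interprets its own column space condition. That paper also applies the implicit function theorem to controlled steady states. The minimum norm description of overparameterized GN is classical, and is developed for neural networks in [12]. In predictive coding, normalizing by presynaptic activity plays a role like that of Condition 1 [13, 14].

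Our contribution is to show that these elementary facts prove the theorem directly, together with the error bounds and the criterion of Proposition 3.
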